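\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Rep}{Rep}

\title[Trace reconstruction on trees of arbitrary depth]{Approximate trace reconstruction of random strings on trees of arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A uniformly random $n$-bit string is sent down a known finite tree, passing on each edge through an independent copy of a known channel that deletes, flips and inserts bits. The deletion probability may be any constant below $1$ and the flip probability any constant below $1/2$, not both zero. Inserted words are uniform and have lengths with exponential tails. We show that if every internal vertex has at least $d$ children, then the root can be recovered from the leaves to within expected edit distance $\ep n$, where $d$ depends only on the channel and on $\ep$. It depends neither on $n$ nor on the depth. We bound the least such $d$ from both sides in terms of worst-case trace reconstruction at length of order $\log(1/\ep)$. For small $\ep$, degree $\exp(C\log^{1/3}(1/\ep))$ suffices for all these channels, and degree $\exp((\log\log(1/\ep))^C)$ suffices for the deletion channel.
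\end{abstract}

\maketitle

\section{Introduction}

A \textit{trace} of a string is a copy that has passed through a channel with deletions, and possibly with other errors. Chase and Peres \cite{cp} proved that, at any constant deletion probability, a random $n$-bit string can be recovered to within edit distance $\ep n$ from a number of independent traces that does not depend on $n$.

In the biological setting behind this problem, the available sequences are not independent copies of their ancestor. They are copies of copies, related by a tree. Andoni, Daskalakis, Hassidim and Roch \cite{adhr} therefore introduced \textit{trace reconstruction on a tree}, in which one sees only the leaves and wants the root. They solved it on complete trees of large constant degree when the probability of an insertion or deletion on each edge is $O(1/(n^{2/3}\log S))$, where $S$ is the number of leaves.

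The theorem of Chase and Peres suggests that constant degree might be enough at constant rates too, since each vertex could be estimated from its children. However, the children are themselves known only approximately, and an error made at each generation would eventually destroy the estimate. In this paper we prove that constant degree is enough, at arbitrarily high constant rates and at every depth.

\begin{definition}
An \textit{indel channel} acts independently on the letters of a string over $\{\pm1\}$. With probability $p$ a letter is \textit{retained}, and it is then flipped with probability $(1-\rho)/2$. Otherwise it is deleted. In both cases a word of independent uniform letters is inserted to its right. The law of the length of this word may depend on whether the letter was retained, and must have a finite exponential moment. We require $p,\rho\in(0,1]$ and $p\rho<1$.
\end{definition}

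This class includes the deletion channel and the channel of \cite{adhr}. It also includes the transitions of the symmetric two-state TKF91 model \cite{tkf} without its immortal link. We write $d_e(x,y)$ for the least number of insertions and deletions that turn $x$ into $y$.

\begin{definition}
Fix an indel channel. On a finite rooted tree, put a uniform string $x\in\{\pm1\}^n$ at the root, and give each other vertex an independent trace of its parent's string. Let $d(\ep)$ be the least $d$ with the following property. For every $n\ge1$ and every tree whose internal vertices all have at least $d$ children, there is an estimator $\wh x$, computed from the leaf strings and independent random bits, such that $\E\,d_e(x,\wh x)\le\ep n$. The estimator knows $n$, the tree and the channel.
\end{definition}

Let $K(x)$ denote a trace of $x$, or its law. We measure the difficulty of exact worst-case reconstruction at length $W$ by
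$$\Lambda(W):=\max\Big\{\frac1{\TV(K(x),K(x'))}\ :\ x\ne x'\in\{\pm1\}^W\Big\}.$$
The number of traces needed for that problem lies between $\Lambda(W)/3$ and $O(W\Lambda(W)^2)$.

\begin{theorem}\label{main}
For every indel channel there is an integer $C$ such that, for all $0<\ep\le e^{-10}$ and $W=\lfloor\log(1/\ep)\rfloor$,
$$\tfrac12\Lambda(W)\ \le\ d(\ep)\ \le\ \big(W\Lambda(CW)\big)^C .$$
For a fixed channel and fixed $\ep$, the upper bound is attained by an algorithm that samples from the channel and runs in expected time polynomial in $n$ and the size of the tree.
\end{theorem}

The lower bound comes from a tree of depth one with a short root string. The substance of the theorem is that long strings and deep trees cost little more.

\begin{corollary}\label{cor}
Let $0<\ep\le e^{-10}$. Every indel channel has $d(\ep)\le\exp(C\log^{1/3}(1/\ep))$. The deletion channel with any retention probability $p\in(0,1)$ has $d(\ep)\le\exp((\log\log(1/\ep))^C)$. In both bounds $C$ depends only on the channel.
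\end{corollary}

The first bound is that of \cite{cp}, now valid at every depth and with insertions and flips. The second improves on \cite{cp} already at depth one. We may take $\ep=o(1/n)$, in which case the root is recovered exactly with high probability. No relation between $n$ and the depth is assumed. For example, under the deletion channel the theorem applies to trees so deep that almost every leaf holds the empty string.

Our degree is a large constant. We do not determine the smallest degree at which some reconstruction is possible, and we prove nothing about binary trees.

\section{Related Work}

With flips alone, the letters evolve independently and we have the broadcasting problem of \cite{ekps}. There, recursive majority keeps the error from accumulating \cite{mossel}. The algorithm of \cite{adhr} combines recursive majority with anchors. It recovers most letters at their exact positions, which is a stronger conclusion than ours, under the much stronger assumption on the rates given above. Ganesh and Zhang \cite{gz} recover the shape of a tree at constant indel rates by estimating block sums of the ancestral strings, without recovering those strings. Fan and Roch \cite{fr} and Legried and Roch \cite{lr} recover ancestral strings when the tree is sampled densely enough. We know of no earlier work that recovers the root in edit distance at constant indel rates, bounded degree and unbounded depth.

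At depth one, Chen, De, Lee, Servedio and Sinha \cite{cdlss} found the nearly optimal error for small deletion probability and few traces. Chakraborty, Das and Krauthgamer \cite{cdk} analyzed the median of three traces at low noise. Exact average-case reconstruction takes $\exp(O(\log^{1/3}n))$ traces by \cite{hppz}. Rubinstein \cite{rub} lowered this to $\exp(\widetilde O(\log^{1/5}n))$ by a reduction to a \textit{shifted} worst-case problem. Worst-case lower bounds were transferred to the average case in \cite{mpv}. Burudgunte, Valiant and Wang \cite{bvw} recently proved a quasipolynomial worst-case bound for the deletion channel; see also \cite{oai1,oai2}.

We use several ideas from this literature. Comparing majorities of blocks at many scales comes from \cite{cp,hppz}, and refining a coarse alignment by a stopping time comes from \cite{hppz}. Anchors appear in \cite{hmpw}. Extracting subword statistics by analytic continuation is an idea of \cite{smoothed,chase}.

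We need the following form of the bound of \cite{dos,np}, which was extended to general channels in \cite{cdrv}. We include the short proof. Let $\phi$ be the generating function of the length of the output of one letter, and let $m=\phi'(1)\ge p$.

\begin{lemma}\label{worst}
The function $\Lambda$ is nondecreasing, and $\Lambda(W)\le\exp(CW^{1/3})$.
\end{lemma}

\begin{proof}
Appending the same letter to $x$ and $x'$ cannot increase the distance between their traces, so $\Lambda$ is nondecreasing and we may assume $W$ is large. Let $\Delta_j$ be the difference between the means of the $j$th letters of $K(x)$ and $K(x')$, a missing letter counting as $0$. For $|z|$ less than some constant greater than $1$,
$$\sum_{j\ge1}\Delta_jz^{j-1}=p\rho\sum_{i=1}^W(x_i-x'_i)\phi(z)^{i-1}.$$
Borwein and Erd\'elyi \cite{be} proved that a nonzero polynomial with coefficients in $\{0,\pm1\}$ has modulus at least $e^{-C/a}$ at some $e^{\mathrm i\vartheta}$ with $|\vartheta|\le a$, for every $a\in(0,1]$. Take $a=W^{-1/3}$ and $z=\phi^{-1}(e^{\mathrm i\vartheta})=1+\mathrm i\vartheta/m+O(\vartheta^2)$, so that $|z|\le1+CW^{-2/3}$. The terms with $j>CW$ contribute at most $e^{-cW}$. Each other term is at most $e^{CW^{1/3}}\TV(K(x),K(x'))$ in modulus. The bound follows.
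\end{proof}

\section{Notation}\label{notation}

The constants $c,C>0$ depend only on the channel and may change from line to line. The integer $k$ is large in terms of all such constants. It will be of order $\log(1/\ep)$. We write $x[a,b)=x_a\cdots x_{b-1}$ and $x(a,b)=x_{a+1}\cdots x_{b-1}$. The $\ell^1$ norm of a signed measure is $\|\cdot\|$.

The \textit{pattern} of a trace records which letters were retained and the lengths of the inserted words. The \textit{source} of an output letter is the input site that produced it. Given its pattern, a trace of a uniform string is uniform. We write $V$ for a random word distributed as the one inserted after a retained letter, and $v$ for the generating function of its length.

A \textit{circular string} is a string up to rotation. An \textit{alignment} of two circular strings is a partial bijection between their positions that preserves letters and cyclic order. Its cost is the number of unaligned letters. The least cost, $d_\circ$, satisfies the triangle inequality.

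Given words $(y_i)_{i\in\Z_N}$, a \textit{decomposition} of a circular string $A$ along them writes some rotation of $A$ as $\wh y_0\cdots\wh y_{N-1}$. Its \textit{cost function} is $i\mapsto d_e(y_i,\wh y_i)$. The least total cost is $d_\circ(y_0\cdots y_{N-1},A)$. A decomposition along a string $X$ is one along the letters of $X$.

An \textit{arc} is a nonempty set of consecutive sites of $\Z_N$, possibly all of them. For $f:\Z_N\to[0,\infty)$, put $f(J)=\sum_{i\in J}f(i)$ and define the maximal function
$$f^*(i)=\max_{\text{arcs }J\ni i}\frac{f(J)}{|J|}.$$
It is subadditive in $f$. Translating $f$ by $\ell$ sites multiplies $f^*(i)$ by at most $\ell+1$.

\begin{lemma}\label{maximal}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] If $f$ is random with a rotation-invariant law, then $\P(f^*(0)\ge\eta)\le\frac2\eta\,\E\min\{1,f(\Z_N)/N\}$.
\item[(b)] If $E\subseteq\{f^*\ge\eta\}$, then $(1_E)^*\le2f^*/\eta$.
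\item[(c)] If $f$ takes integer values, then $\#\{f^*\ge1\}\ge\min\{N,f(\Z_N)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any family of arcs has a subfamily with the same union that covers no site more than twice. So a union $U$ of arcs $J$ with $f(J)\ge\eta|J|$ satisfies $f(U)\ge\eta|U|/2$. This gives (a).

For (b), take an arc $I\ni i$ and cover $E\cap I$ by such arcs, each meeting $I$, with union $U$. Then $I\cup U$ is an arc and $|U|/|I\cup U|\ge|E\cap I|/|I|$. Hence $f^*(i)\ge\eta|E\cap I|/(2|I|)$.

Part (c) is clear if $f(\Z_N)\ge N$. Otherwise put $f(i)$ tokens at each site $i$, and let the tokens in turn move forward to the first free site. Every maximal occupied arc $I$ has $f(I)=|I|$.
\end{proof}

\section{Sketch of Argument}

We pad the root and close it into a circle, so that all sites play the same role. We then estimate the vertices from the leaves upward. Suppose the children of a vertex are known with relative error $\delta$. We estimate the vertex with relative error at most
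\begin{equation}\label{recursion}
\exp(Ck^{1/3})\big(\delta^{1+\sigma}+e^{-ck}\big),
\end{equation}
where $\sigma>0$ depends only on the channel. The exponent $1+\sigma$ is what keeps errors from accumulating. There are three ingredients.

The first is a local estimator. From a group of children it recovers the parent near any site where the parent and its traces are typical and the children's errors are sparse at all scales. An atypical site has probability $e^{-ck}$, while the group has size only $\exp(O(k^{1/3}))$. To obtain this we use two anchors to isolate, as a signed combination of observable statistics, the trace distribution of one exact substring. Any worst-case bound then applies as a black box.

The second is a median. We split the children into three groups and take a median of the three resulting candidates. Apart from rare repetitive stretches, its errors are confined to places where two groups fail together.

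The third is hypercontractivity. Errors in different subtrees are dependent, because the same feature of the parent may cause both. But each child sees the parent through noise. So two events of probability $\delta$ in different subtrees occur together with probability at most $\delta^{1+\sigma}$. This needs no information about what the errors look like.

\section{Test}

Fix a large odd constant $b$, and put $B=b^3$ and $\kappa=p^2\rho^2/(4\pi m)$. Cut two words of length $B$ into $b$ blocks of length $b^2$ each. The words \textit{match} if at least $(\frac12+\kappa)b$ pairs of corresponding blocks have the same majority.

For arbitrary words $u,u'$, the \textit{score} $\Phi(u,u')$ is the largest $\nu$ for which $u$ and $u'$ each contain $\nu$ disjoint subwords of length $B$ that match in left-to-right order. One insertion or deletion changes the score by at most $1$. For words of the same length $s$, we write $u\sim u'$ if $\Phi(u,u')\ge s/(4B)$.

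\section{Properties of Test}

\begin{lemma}\label{score}
The constant $b$ can be chosen so that the following hold for all large $s$.
\begin{enumerate}
\item[(a)] If $u,u'$ are the first $s$ letters of two independent traces of an infinite uniform string, then $\P(\Phi(u,u')<s/(3B))\le e^{-cs}$. The same holds for the last $s$ letters when the string is infinite to the left.
\item[(b)] If $u,u'$ are independent uniform words of length $s$, then $\P(\Phi(u,u')>s/(5B))\le e^{-cs}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two traces of $\lceil2B/m\rceil$ uniform letters. We claim that their first $B$ letters exist and match with probability tending to $1$ as $b\to\infty$.

By Kolmogorov's inequality, with probability $1-o(1)$ the following holds for every prefix of the input. The lengths of its two outputs, and the number of its letters retained in both, are within $b^{7/4}$ of their means. Condition on patterns with this property. Corresponding blocks then share at least $p^2b^2/(2m)$ retained letters, and blocks whose indices differ by at least $2$ have disjoint sources.

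Expand both majorities in the Fourier basis. Each set of shared letters contributes a nonnegative amount to their correlation. Each single shared letter contributes at least $2\rho^2/(\pi b^2)$, because majority has weight at least $2/\pi$ in degree one \cite[Chapter 5]{od}. So corresponding blocks agree with probability at least $\frac12+2\kappa$. Hoeffding's inequality, applied separately to the even and odd blocks, proves the claim.

For (a), take $\lfloor0.45s/B\rfloor$ consecutive input intervals of length $\lceil2B/m\rceil$, starting from the finite end. They use at most $0.95s/m$ sites. So, except with probability $e^{-cs}$, their outputs fit inside $u$ and $u'$. Each interval independently supplies a matching pair with probability at least $0.9$. Chernoff's bound gives (a).

For (b), two independent uniform words of length $B$ match with probability at most $e^{-2\kappa^2b}$. With $\nu=\lceil s/(5B)\rceil$, the probability in question is at most
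$$\binom s\nu^2e^{-2\kappa^2b\nu}\le\big((5eB)^2e^{-2\kappa^2b}\big)^\nu\le e^{-\nu}.\qedhere$$
\end{proof}

\section{Anchors}

In this section we build a decoder that recovers a substring of length $O(k)$ from traces whose starting points have an unknown distribution. Put
$$R=k+\lceil40k/m\rceil,\qquad L=80R,\qquad r=\lceil9\log_2k\rceil,\qquad \alpha=p/(4m)\le1/4.$$
For $x\in\{\pm1\}^\Z$, the \textit{word at} $i$ is $x_{i+1}\cdots x_{i+r}$. A position in $[-k^3,k^3]$ is \textit{repeated} if its word is also the word at another position of that interval. A pair $(x,h)$ is \textit{admissible} if $x$ has fewer than $\alpha k/4$ repeated positions and $h:[-R,R]\cap\Z\to[0,1/k]$ satisfies $\sum_ih_i\ge\alpha$.

\begin{lemma}\label{repeats}
A uniform $x$ has at least $\alpha k/4$ repeated positions with probability at most $e^{-ck}$.
\end{lemma}

\begin{proof}
At least half of the repeated positions have an earlier occurrence of their word. Among these we could choose $\nu=\lceil\alpha k/(8r)\rceil$ whose words occupy disjoint intervals. Fix these positions and their earlier occurrences. Revealing $x$ from left to right shows that the required equalities have probability $2^{-r\nu}$. A union bound gives $(9k^62^{-r})^\nu\le2^{-r\nu/4}$.
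\end{proof}

For a bounded function $G$ of an infinite word, define
$$M_{x,h}(G)=\sum_ih_i\,x_i\,\E\,G\big(VK(x_{i+1}x_{i+2}\cdots)\big),$$
where $V$ is independent of the trace that follows it. Call $G$ a \textit{query} if it takes values in $[-1,1]$ and depends only on the first $2k^2$ letters. The \textit{distance} between two pairs is the maximum of $|M_{x,h}(G)-M_{x',h'}(G)|$ over queries.

\begin{lemma}\label{identify}
There is an integer $C_0$ such that the following holds with $\delta_0=(k\Lambda(C_0k))^{-C_0}$. If two admissible pairs $(x,h)$ and $(x',h')$ are at distance at most $5\delta_0$, then
$$x'[R+k,R+k+L)=x[a,a+L)\quad\text{for some }|a|\le4R.$$
\end{lemma}

\begin{proof}
The constants $c,C$ in this proof do not depend on $C_0$. By Lemma \ref{worst}, every term of size $e^{-ck}$ is negligible compared with $\delta_0$.

\smallskip
\noindent\textit{Step 1: an identity.}
Fix a function $\psi$ from finite words to $[-1,1]$ that vanishes on words longer than $k^2$. Fix $l\ge1$ and $l'\ge0$ with $\nu:=l+l'\le2r+1$. For $g\in\{1,2,\dots\}^\nu$, set
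$$\mu(g)=\sum_{i_0}\sum_{j_0>i_l}h_{i_0}\;x_{i_0}\cdots x_{i_l}\;\E\psi\big(VK(x(i_l,j_0))\big)\;x_{j_0}\cdots x_{j_{l'}},$$
where $i_s=i_{s-1}+g_s$ and $j_s=j_{s-1}+g_{l+s}$. Define $\mu'$ in the same way from $(x',h')$. Both are bounded by $Ck^2$, because the trace of a string much longer than $k^2/m$ is exponentially unlikely to have length at most $k^2$.

For $n\in\{1,2,\dots\}^\nu$, define a function $G_n$ of an infinite word as follows. Select the letters at positions $n_1,\ n_1+n_2,\ \dots,\ n_1+\dots+n_l$. Pass over a word $y$ and select the next letter. Then select $l'$ more letters at successive distances $n_{l+1},\dots,n_\nu$. Multiply the selected letters by $\psi(y)$, and sum over the lengths $0\le|y|\le k^2$. We claim that, for $|z_s|<1$,
\begin{equation}\label{identity}
\sum_nM_{x,h}(G_n)\prod_sz_s^{n_s-1}=(p\rho)^{\nu+1}\prod_sv(z_s)\sum_g\mu(g)\prod_s\phi(z_s)^{g_s-1}.
\end{equation}
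Indeed, a pattern for which some selected letter is inserted contributes zero. A selected retained letter with source $i$ contributes the factor $\rho x_i$, and is followed by an independent copy of $VK(x_{i+1}x_{i+2}\cdots)$. Let $P_n$ be the probability that site $i+g$ is retained and lands at position $n$ of that copy. Then $\sum_nP_nz^{n-1}=pv(z)\phi(z)^{g-1}$. If the two selected letters around $y$ have sources $i_l$ and $j_0$, then $y$ is a copy of $VK(x(i_l,j_0))$. Multiplying these factors gives \eqref{identity}.

\smallskip
\noindent\textit{Step 2: continuation.}
Let $F(u)=\sum_g(\mu(g)-\mu'(g))\prod_su_s^{g_s-1}$. We always have $|G_n|\le k^2+1$, and $G_n/(k^2+1)$ is a query when $\sum_s n_s<k^2$. Also $C^\nu\le k^{C'}$. Hence, for $|z_s|\le3/4$, the left sides of \eqref{identity} for the two pairs differ by at most $k^C\delta_0$.

Put $u_0=\phi(1/2)\in(0,1)$. Since $v(1/2)>0$ and $\phi'(1/2)>0$, there is a fixed disc $\mc D$ around $u_0$ such that $|F|\le k^C\delta_0$ on $\mc D^\nu$. Let $\chi(\zeta)=(u_0+\zeta)/(1+u_0\zeta)$. Choose constants $0<r_0<r_1<r_2<1$ such that the image of $\{|\zeta|\le r_0\}$ under $\chi$ lies in $\mc D$, and the image of $\{|\zeta|\le r_1\}$ contains $\{|u|\le1/2\}$.

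The function $F(\chi(\zeta_1),\dots,\chi(\zeta_\nu))$ is bounded by $k^C\delta_0$ on the polydisc of radius $r_0$ and by $k^C$ on the polydisc of radius $r_2$. Apply Hadamard's three-circle theorem on each complex line through the origin. It bounds the function by $k^C\delta_0^c$ on the polydisc of radius $r_1$, where $c$ does not depend on $\nu$. Cauchy's estimate now gives
\begin{equation}\label{coeff}
|\mu(g)-\mu'(g)|\le k^C\delta_0^c\qquad\text{whenever }\textstyle\sum_sg_s\le2r+1 .
\end{equation}

\smallskip
\noindent\textit{Step 3: isolating one substring.}
For words $w,w'$ of length $r$, consider the signed measure
$$\Theta=\sum_{i}\sum_{j>i+r+1}h_i\,x_i\,x_{i+r+1}\,x_j\;VK\big(x(i+r+1,j)\big),$$
restricted to words of length at most $k^2$. Here $i$ runs over positions with word $w$, and $j$ over positions with word $w'$. Define $\Theta'$ in the same way from $(x',h')$. Expand the indicator that the word at $i$ is $w$ as $\prod_{s\le r}\frac12(1+w_sx_{i+s})$, and do the same for $w'$. This writes $\Theta(\psi)$ as an average of terms $\pm\mu(g)$ with $\sum_s g_s\le2r+1$. As $\psi$ is arbitrary, \eqref{coeff} gives
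\begin{equation}\label{theta}
\|\Theta-\Theta'\|\le k^C\delta_0^c .
\end{equation}

At least $\alpha k/2$ positions $i$ have $h_i\ge k^{-2}$. Fewer than $\alpha k/4$ of them are repeated in $x$, and the rest have distinct words. Fewer than $\alpha k/8$ words belong to repeated positions of $x'$. So we can choose $i$ with $h_i\ge k^{-2}$ whose word $w$ occurs, at positions in $[-k^3,k^3]$, exactly once in $x$ and at most once in $x'$. By the same count we can choose $j$ whose word $w'$ has this property and for which $u:=x(i+r+1,j)$ has length between $L+2R+k$ and $L+2R+2k$. Put $W_1=84R$, so that $|u|\le W_1$.

Occurrences of $w'$ beyond $k^3$ contribute at most $e^{-k}$. Up to errors of that size, $\Theta=\pm h_iVK(u)$. Up to the same errors, $\Theta'$ is either zero or the restriction of $\pm h'_{i'}VK(u')$, where $u'=x'(i'+r+1,j')$ for some $|i'|\le R$ and some $j'$.

The law $VK(u)$ gives mass at least $1/2$ to words of length at most $2mW_1$. If $|u'|>4W_1$, then $VK(u')$ gives them mass at most $e^{-ck}$. So, for large $C_0$, \eqref{theta} forces $u'$ to exist and to satisfy $|u'|\le4W_1$. The restriction to length $k^2$ is then negligible for both measures. Comparing their total masses and dividing by $h_i$, we obtain
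\begin{equation}\label{close}
\|VK(u)-VK(u')\|\le k^C\delta_0^c .
\end{equation}

\smallskip
\noindent\textit{Step 4: the worst-case bound.}
Suppose $|u|\ne|u'|$. The lengths of the two random words then have means differing by at least $m$, and second moments $O(k^2)$. By Cauchy--Schwarz, the left side of \eqref{close} is at least $c/k^2$.

Suppose instead that $|u|=|u'|$ but $u\ne u'$. Prepend the same $W_1$ letters to both. Except with probability $(1-p)^{W_1}$, one of these letters is retained. The last retained one is followed by a copy of $V$ and then by other inserted words. Moving this copy of $V$ past those words does not change the law, since all their letters are uniform. Thus the trace is $VK(u)$, respectively $VK(u')$, preceded by an independent word whose law is the same in both cases. It follows that
$$\TV(VK(u),VK(u'))\ge\Lambda(2W_1)^{-1}-(1-p)^{W_1}\ge\tfrac12\Lambda(2W_1)^{-1}.$$

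For large $C_0$, both cases contradict \eqref{close}. So $u=u'$. The interval $[R+k,R+k+L)$ lies within the occurrence of $u'$ in $x'$, and the lemma holds with $a=R+k+i-i'$.
\end{proof}

We now define the \textit{decoder}, a minimum distance estimator in the sense of Yatracos \cite{yat}. Choose a $\delta_0$-net $\mc N$ of the admissible pairs with $|\mc N|\le\exp(k^4)$. One exists because, up to distance $\delta_0$, a pair is determined by $x$ on $[-k^3,k^3]$ and by $h$ rounded to multiples of $\delta_0/k^2$. For each two members of $\mc N$ choose a query attaining their distance, and let $\mc G$ be the set of these queries. Put
\begin{equation}\label{T}
T=\lceil k^5/\delta_0^2\rceil\le\exp(Ck^{1/3}).
\end{equation}
Given words $Z_1,\dots,Z_T$ of length $3k^2$, indexed from $0$, the decoder computes
$$\wh M(G)=\frac1{\rho Tk}\sum_{t=1}^T\sum_{s=0}^{k-1}Z_t(s)\,G\big(Z_t(s+1)Z_t(s+2)\cdots\big).$$
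It finds $(x',h')\in\mc N$ minimizing $\max_{G\in\mc G}|\wh M(G)-M_{x',h'}(G)|$, and returns $x'[R+k,R+k+L)$.

\begin{lemma}\label{decoder}
If $(x,h)$ is admissible and $|\wh M(G)-M_{x,h}(G)|\le\delta_0$ for all $G\in\mc G$, then the decoder returns $x[a,a+L)$ for some $|a|\le4R$.
\end{lemma}

\begin{proof}
Take a member of $\mc N$ within $\delta_0$ of $(x,h)$. It is within $2\delta_0$ of $\wh M$ on $\mc G$, and hence so is the minimizer. These two members of $\mc N$ are therefore at distance at most $4\delta_0$. Apply Lemma \ref{identify}.
\end{proof}

\section{Alignment Algorithm}

The input consists of circular strings $\wh Y_0,\dots,\wh Y_T$, which we index periodically. Given a position $j$ of $\wh Y_0$, do the following for each $1\le t\le T$.

First find any position $j'$ of $\wh Y_t$ such that
$$\wh Y_0[j,j+s)\sim\wh Y_t[j',j'+s)\qquad\text{for all }k\le s\le|\wh Y_0|/10 .$$
Call such a position a \textit{partner} of $j$. Then find the least $J_t\in[j'-20k,j'+20k]$ such that
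$$\wh Y_0[j-k,j)\sim\wh Y_t[J_t-k,J_t).$$
Finally, apply the decoder to the words $\wh Y_t[J_t,J_t+3k^2)$, and call its output $D_j$. If one of the searches fails, let $D_j$ be empty.

\section{Analysis of Alignment Algorithm}\label{alignanalysis}

Let $X$ be a uniform string indexed by $\Z_N$, with $N\ge k^5$. Let $Y_0,\dots,Y_T$ be independent traces of $X$, and let $y_{t,i}$ be the output of site $i$ in $Y_t$. We first describe an event that involves only these true traces. Index each $Y_t$ periodically, with position $0$ at the start of the output of sites $0,1,\dots$. Put $\gamma=1/(100B)$.

Site $0$ is \textit{typical} if the following conditions hold, with $t\ge0$ in (T1) and $t\ge1$ elsewhere.
\begin{enumerate}
\item[(T1)] We have $|y_{0,0}|\le\gamma k$. For $k/m\le n\le N$, the outputs of $[0,n)$ and of $[-n,0)$ in $Y_t$ have lengths between $0.99mn$ and $1.01mn$.
\item[(T2)] We have $\Phi(Y_0[0,s),Y_t[0,s))\ge s/(3B)$ for $k\le s\le mN/5$. Also $\Phi(Y_0[-k,0),Y_t[-k,0))\ge k/(3B)$.
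\item[(T3)] If $10k\le|\Delta|\le0.6mN$ and $s=\lfloor|\Delta|/10\rfloor$, then $\Phi(Y_0[0,s),Y_t[\Delta,\Delta+s))\le s/(5B)$. If $10k\le|\Delta|\le k^2$, then $\Phi(Y_0[-k,0),Y_t[\Delta-k,\Delta))\le k/(5B)$.
\item[(T4)] No word of length $k$ occurs twice in $X[-k^2,k^2)$.
\item[(T5)] For $0\le j\le\gamma k$, let $J_t^0$ be the least $J\ge-30k$ with $Y_0[j-k,j)\sim Y_t[J-k,J)$. Applied to the words $Y_t[J_t^0,J_t^0+3k^2)$, the decoder returns $X[a,a+L)$ for some $|a|\le4R$.
\end{enumerate}
Typicality of other sites is defined by rotation.

Moving a window by $j\le\gamma k$ changes a score by at most $k/(50B)$. So (T2) and (T3) imply, for each such $j$,
\begin{equation}\label{fine}
Y_0[j-k,j)\sim Y_t[J-k,J)\ \text{ holds for }J=0\text{ and fails for }10k\le|J|\le k^2 .
\end{equation}

\begin{lemma}\label{typical}
Site $0$ is typical with probability at least $1-e^{-ck}$.
\end{lemma}

\begin{proof}
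By \eqref{T} we can afford union bounds over $t$ and $j$. Condition (T1) follows from Chernoff's bound, and (T4) from a union bound. Condition (T2) follows from Lemma \ref{score}(a), whose proof uses fewer than $s/m$ sites. For patterns satisfying (T1), the two words in each comparison of (T3) have disjoint sets of sources. They are then independent and uniform, so Lemma \ref{score}(b) applies.

For (T5), fix $j$. Extend $X[-k^4,k^4)$ and its traces independently to a uniform string $x$ on $\Z$ and its traces. On the event (T1)--(T3), this changes no letter involved in (T5).

Condition on $x$ and $Y_0$. For $t\ge1$, let $U_1U_2\cdots$ be the output of sites $-R,-R+1,\dots$ in $Y_t$. Let $\tau$ be the first $n>k$ with $Y_0[j-k,j)\sim U_{n-k}\cdots U_{n-1}$, and let $\tau=\infty$ if there is none. For a query $G$, put
$$S_t(G)=\frac1{\rho k}\sum_{\tau\le n<\tau+k}1\{U_n\text{ has source at most }R\}\;U_n\,G(U_{n+1}U_{n+2}\cdots).$$
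The event $\{\tau\le n<\tau+k\}$ is determined by the letters before $U_n$. If $U_n$ is inserted, then it is uniform and independent of the pattern and of all other letters. If it is retained from site $i$, then it has mean $\rho x_i$ and is followed by an independent copy of $VK(x_{i+1}x_{i+2}\cdots)$. So the conditional mean of $S_t(G)$ is $M_{x,h}(G)$, where for $|i|\le R$
$$h_i=\frac1k\,\P\big(\text{site $i$ is retained at a position in }[\tau,\tau+k)\,\big|\,x,Y_0\big).$$
The variables $S_t(G)$ are conditionally independent and identically distributed over $t$, and are bounded by $1/\rho$. By Hoeffding's inequality and \eqref{T}, except with probability $e^{-k}$ their average is within $\delta_0$ of $M_{x,h}(G)$ for all $G\in\mc G$.

Let $\mc E_t$ be the event that \eqref{fine} holds, that the outputs of $[-R,0)$ and $[0,R)$ in $Y_t$ have lengths between $39k$ and $k^2$, and that any $k$ consecutive letters of $Y_t[-10k,11k)$ include at least $pk/(2m)$ retained letters. By the first paragraph and Chernoff's bound, $\P(\mc E_t)\ge1-e^{-ck}$.

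On $\mc E_t$, the time $\tau$ is the position $J_t^0$, this position lies in $(-10k,10k)$, and all indicators in $S_t$ equal $1$. So if every $\mc E_t$ holds, the average of the $S_t(G)$ is $\wh M(G)$. By Markov's inequality, $\P(\mc E_t\mid x,Y_0)\ge1/2$ except with probability $2e^{-ck}$. In that case $\sum_ih_i\ge p/(4m)=\alpha$. Together with Lemma \ref{repeats}, this shows that $(x,h)$ is admissible except with probability $e^{-ck}$. Lemma \ref{decoder} gives (T5).
\end{proof}

Now let $\wh Y_0,\dots,\wh Y_T$ be arbitrary circular strings. Fix a decomposition $(\wh y_{t,i})_i$ of each $\wh Y_t$ along $(y_{t,i})_i$, with cost function $w_t$. The letters of $\wh y_{t,i}$ are said to have source $i$. A site $i$ is \textit{good} if it is typical and $w_t^*(i)<k^{-4}$ for all $t$.

\begin{lemma}\label{correct}
If position $j$ of $\wh Y_0$ has a good source $i$, then $D_j=X[a_j,a_j+L)$ for some $a_j$ with $|a_j-i|\le4R$.
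\end{lemma}

\begin{proof}
Take $i=0$, and index $\wh Y_t$ from the start of $\wh y_{t,0}$. Since $w_t$ takes integer values, it vanishes on $[-k^3,k^3]$. So $\wh Y_t$ and $Y_t$ agree on the output of these sites, and $0\le j\le\gamma k$.

The outputs of $[0,n)$, or of $[-n,0)$, in $Y_t$ and $\wh Y_t$ are within edit distance $(n+1)k^{-4}$. By (T1), it follows that $0.98mN\le|\wh Y_t|\le1.02mN$ and that
$$d_e\big(Y_t[a,a'),\wh Y_t[a,a')\big)\le Ck^{-4}\max\{|a|,|a'|\}\qquad\text{for }|a|,|a'|\le0.7mN .$$
Consider a score in (T2) or (T3) between windows of length $s$. Replacing the traces by their estimates and moving the first window by $j$ changes it by at most $s/(40B)$. This is less than the distance from either bound to the threshold $s/(4B)$.

Hence $0$ is a partner of $j$, by (T2). Any partner has a representative $j'$ with $|j'|\le0.6mN$, and then $|j'|<10k$ by (T3). The interval $[j'-20k,j'+20k]$ therefore contains $[-10k,10k]$ and is contained in $[-30k,30k]$. By \eqref{fine}, $J_t=J_t^0$, whichever partner was chosen. The decoder thus receives exactly the words in (T5).
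\end{proof}

\section{Reconstruction Algorithm}

\noindent\textit{From one group to a candidate.} Given $\wh Y_0,\dots,\wh Y_T$, put $H=\lceil20mR\rceil$. \textit{Mark} positions around $\wh Y_0$ so that the gaps between adjacent marks lie in $[H,2H]$. If $|\wh Y_0|<H$, make no marks. Run the alignment algorithm at every mark.

For a mark $j$, let $j^+$ be the next mark. The \textit{piece} of $j$ is the part of $D_j$ before the first occurrence in $D_j$ of the first $k$ letters of $D_{j^+}$. The piece is empty if $D_{j^+}$ is empty or there is no such occurrence. The \textit{candidate} is the circular concatenation of the pieces.

\smallskip
\noindent\textit{From the children to a vertex.} Suppose every internal vertex has at least $3T+4$ children. At each one, keep the $3T+3$ children with the fewest leaves below them, and discard the other subtrees. A kept child has at most half of its parent's leaves. So the pruned tree has height at most $\log_2S$, where $S$ is the original number of leaves.

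At a leaf, the estimate is the observed string, read as a circular string. At an internal vertex, split the children into three groups of size $T+1$, and compute candidates $A_1,A_2,A_3$ from their estimates. The estimate at the vertex is a \textit{median}, that is, a circular string $Z$ minimizing $\sum_ad_\circ(Z,A_a)$. All choices are made by fixed rules applied to the lexicographically least rotations. Thus each estimate depends only on the circular strings at the leaves below it.

\smallskip
\noindent\textit{The root.} Put $\Gamma=\max\{1,2/m\}$, and let $N$ be the least integer greater than both $10^4n$ and $k^5\Gamma^{\log_2S}$. Draw a uniform word $P$ of length $N-n$ and simulate its evolution on the pruned tree. At each leaf, append the result to the observed string. The leaves are now distributed as the descendants of $X=xP$. Compute the estimate $\wh X$ at the root. Output a word $\wh x$ of length $n$ that minimizes $d_\circ(\wh xP,\wh X)$.

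\smallskip
For fixed $k$, the decoder is a finite table. Scores, medians of three strings and the final minimization are computed by dynamic programming, trying all rotations. Each generation multiplies lengths by a bounded factor: deterministically for the estimates, and in every fixed moment for the true strings. Since the height is at most $\log_2S$, the expected running time is polynomial.

\section{Analysis of Reconstruction Algorithm}

We first locate the errors of a candidate. In the setting of Section \ref{alignanalysis}, define
$$\omega(i)=(1+|y_{0,i}|)\,1\{i\text{ is not typical}\}.$$
Its law is rotation invariant. By Lemma \ref{typical} and Cauchy--Schwarz, $\E\,\omega(0)\le e^{-ck}$.

\begin{lemma}\label{candidate}
The candidate has a decomposition along $X$ whose cost function $f$ satisfies, at every site,
$$f^*\le k^C\Big(\omega^*+\sum_{t=0}^Tw_t^*\Big).$$
\end{lemma}

\begin{proof}
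Let $E$ be the set of sites that are not good, and let $E^+$ be its $k^2$-neighborhood. Two applications of Lemma \ref{maximal}(b) give
\begin{equation}\label{halo}
(1_{E^+})^*\le2(k^2+1)(1_E)^*\le2(k^2+1)\Big(\omega^*+2k^4\sum_tw_t^*\Big).
\end{equation}

Call a mark good if its source is good. By (T1), the source of the mark following a good mark is between $10R$ and $61R$ sites further on. So the sites $a_j$ from Lemma \ref{correct}, for good marks $j$, are in the same cyclic order as the marks. They divide the circle into arcs $[a_j,a_{j'})$, where $j'$ is the next good mark after $j$.

If $j'=j^+$, then $0<a_{j'}-a_j\le69R\le L-k$. By (T4), the piece of $j$ is exactly $X[a_j,a_{j'})$, and we decompose it at zero cost. Every site outside $E^+$ lies in an arc of this kind, because all marks near it are good.

If $j'\ne j^+$, consider the marks in $[j,j')$. Assign the piece of each of them to the site of $[a_j,a_{j'})$ nearest to its source, measuring along the circle unrolled from $j$ to $j'$. This preserves order, and moves each piece at most $5R$ sites from its source. If there are no good marks at all, then $E^+=\Z_N$, and we assign each piece to its source.

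A piece has length at most $L$. The number of marks with source $i'$ is at most $|\wh y_{0,i'}|\le k+\omega(i')+w_0(i')$. Therefore
$$f(i)\le1_{E^+}(i)\Big(1+L\sum_{|i'-i|\le5R}\big(k+\omega(i')+w_0(i')\big)\Big).$$
Take maximal functions and use \eqref{halo}.
\end{proof}

Next we analyze the median. An arc $J$ is \textit{repetitive} if $|J|\ge k$ and there is an injection $\pi$ from a subset of $J$ into $J$ with the following properties. It preserves cyclic order and the letters of $X$, it is undefined on at most $|J|/1000$ sites, and it moves at least $|J|/3$ sites. Let $\Rep$ be the union of the repetitive arcs.

There are at most $|J|2^{|J|/40}$ possible maps $\pi$, since such a map is determined by its domain, its range and the image of one site. Each imposes at least $|J|/6$ independent equalities between letters. Summing over the arcs that contain $0$ gives
\begin{equation}\label{rep}
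\P(0\in\Rep)\le e^{-ck}.
\end{equation}

\begin{lemma}\label{median}
Let $A_1,A_2,A_3$ have decompositions along $X$ with cost functions $f_1,f_2,f_3$, and let $Z$ be a median. Let $Q$ be the set of sites at which at least two of $f_1^*,f_2^*,f_3^*$ are at least $1/(9k)$. Then
$$\min\{N,d_\circ(X,Z)\}\le4|Q|+4|\Rep|.$$
\end{lemma}

\begin{proof}
Put $f=f_1+f_2+f_3$, and fix optimal alignments of $Z$ with the $A_a$. Call a site \textit{clean} if $f$ vanishes there. A clean site owns exactly one letter in each $A_a$. Call it a \textit{pin} if these three letters are aligned with the same letter of $Z$.

The pins cut all five strings into corresponding segments. For the set $J$ of sites strictly between two consecutive pins, write $X_J,Z_J,A_{a,J}$ for these segments. If there are no pins, take $J=\Z_N$ and read $d_\circ$ for $d_e$ below.

Replacing $Z_J$ by $X_J$ cannot improve the median. So the three alignments have total cost at most $\sum_ad_e(X_J,A_{a,J})\le f(J)$ on this segment. Order the indices as $a,a',a''$ with $f_a(J)\ge f_{a'}(J)\ge f_{a''}(J)$, and call $(a,a')$ the \textit{type} of $J$. Write $\ep_s=d_e(X_J,A_{s,J})$ and $D=d_e(X_J,Z_J)$. The triangle inequality gives
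$$(\ep_a-D)+(D-\ep_{a'})+(D-\ep_{a''})\le\sum_sd_e(Z_J,A_{s,J})\le\ep_a+\ep_{a'}+\ep_{a''}.$$
Hence
\begin{equation}\label{second}
d_e(X_J,Z_J)\le4f_{a'}(J).
\end{equation}
In particular, segments with $f(J)=0$ contribute nothing.

Suppose $0<f(J)<|J|/k$, so that $|J|>k$. For $s=2,3$, define a partial map $\pi_s$ on $J$ as follows. Go from a clean site to its letter in $A_1$, then to the aligned letter of $Z$, then to the aligned letter of $A_s$, and finally to the clean site that owns this letter. There are at most $f(J)$ unclean sites, they own at most $2f(J)$ letters of $A_s$, and each of the two alignments loses at most $f(J)$ letters. So $\pi_s$ is undefined on at most $5f(J)$ sites. A common fixed point of $\pi_2$ and $\pi_3$ would be a pin. Hence one of the two maps moves at least $(|J|-10f(J))/2\ge|J|/3$ sites, and $J$ is repetitive. By \eqref{second}, segments of this kind contribute at most $4|\Rep|$ in total.

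Call the remaining segments \textit{dense}. A dense segment of type $(a,a')$ has $f_a(J)\ge|J|/(3k)$. Let $g$ equal $f_{a'}$ on each such segment, and $0$ elsewhere. The dense segments contribute at most $4g(\Z_N)$. By Lemma \ref{maximal}(c), it remains to show that $\{g^*\ge1\}\subseteq Q$.

Suppose $i\in I$ and $g(I)\ge|I|$. For one of the six types $(a,a')$, the dense segments of that type contribute at least $|I|/6$ to $g(I)$. So $f_{a'}^*(i)\ge1/6$. Let $U$ be the union of the dense segments of this type that meet $I$. Then $f_a(U)\ge f_{a'}(U)\ge|I|/6$ and $f_a(U)\ge|U|/(3k)$. The arc $I\cup U$ therefore has length at most $9kf_a(U)$, and $f_a^*(i)\ge1/(9k)$. Thus $i\in Q$.
\end{proof}

The next lemma is a case of the theorem of Ahlswede and G\'acs \cite{ag}. It is the only place where we use the assumption $p\rho<1$.

\begin{lemma}\label{hyper}
There is $\sigma>0$, depending only on the channel, with the following property. Take two independent traces of a uniform string $X$ of any length. Let $\mc E$ be an event determined by the first trace, its pattern and some independent randomness. Let $\mc E'$ be determined in the same way from the second trace, using separate randomness. Then
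$$\P(\mc E\cap\mc E')\le\max\{\P(\mc E),\P(\mc E')\}^{1+\sigma}.$$
\end{lemma}

\begin{proof}
Let $\xi_i$ be the letter $X_i$ after its possible flip if it is retained, and let $\xi_i=0$ otherwise. A trace and its pattern are functions of $\xi$ and of independent randomness. Write $\mc TF=\E[F(\xi)\mid X]$.

First suppose $X$ is a single letter. Let $F=1+g\ge0$ with $\E g=0$. Then
$$\|\mc TF\|_2^2=1+\rho^2(\E[g\xi])^2\le1+p\rho^2\,\E g^2 .$$
We have $F\le C_1$, where $1/C_1$ is the smallest atom of $\xi$. For $1<a<2$, Taylor's theorem gives
$$\|F\|_a^2\ge\E F^a\ge1+\tfrac12a(a-1)C_1^{a-2}\,\E g^2 .$$
Since $p\rho^2<1$, some $a<2$ satisfies $\|\mc TF\|_2\le\|F\|_a$ for all $F\ge0$.

By Minkowski's inequality and induction, the same inequality holds for any number of letters. Apply it to $F=\P(\mc E\mid\xi)$ and to the corresponding function $F'$ for $\mc E'$. These take values in $[0,1]$, so
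$$\P(\mc E\cap\mc E')=\E[\mc TF\cdot\mc TF']\le\|F\|_a\|F'\|_a\le\big(\P(\mc E)\P(\mc E')\big)^{1/a}.$$
Take $1+\sigma=2/a$.
\end{proof}

\begin{lemma}\label{induction}
There is $c_1>0$ such that the following holds with $\delta=e^{-c_1k}$. Suppose a vertex of height $\ell$ in the pruned tree carries a uniform string $X$ of length $N\ge k^5\Gamma^\ell$. Then its estimate $\wh X$ satisfies
$$\E\min\{1,d_\circ(X,\wh X)/N\}\le\delta .$$
\end{lemma}

\begin{proof}
We use induction on $\ell$. At a leaf the error is zero. Otherwise let $Y_t$ be the string at a child $t$, and let $\wh Y_t$ be its estimate. Except with probability $e^{-cN}$, the length of $Y_t$ lies in $[mN/2,2mN]$. Given its length, $Y_t$ is uniform. The induction hypothesis therefore gives
$$\E\min\{1,d_\circ(Y_t,\wh Y_t)/N\}\le C\delta .$$

Independently for each $t$, choose a decomposition of $\wh Y_t$ along $(y_{t,i})_i$ uniformly among those of least total cost. Let $w_t$ be its cost function. The conditional law of $\wh Y_t$ depends on $Y_t$ only as a circular string, so $w_t$ has a rotation-invariant law. By Lemma \ref{maximal}(a), $\P(w_t^*(0)\ge\eta)\le C\delta/\eta$ for $\eta\le1$. Moreover, $w_t$ is determined by $Y_t$, its pattern and randomness belonging to child $t$. So Lemma \ref{hyper} gives
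$$\P\big(w_t^*(0)\ge\eta,\ w_{t'}^*(0)\ge\eta\big)\le(C\delta/\eta)^{1+\sigma}\qquad(t\ne t').$$

Apply Lemma \ref{candidate} to each of the three groups, and take $\eta=1/(k^CT)$ with $C$ large. If $0\in Q$, then either two different children have $w_t^*(0)\ge\eta$, or one of the groups has $\omega^*(0)\ge\eta$. The same holds at every other site. Lemma \ref{median}, Lemma \ref{maximal}(a) and \eqref{rep} now yield
$$\E\min\{1,d_\circ(X,\wh X)/N\}\le CT^2(C\delta/\eta)^{1+\sigma}+Ce^{-ck}/\eta .$$
By \eqref{T}, this is bounded by \eqref{recursion}, with constants that do not depend on $c_1$. Let $c_1$ be half of the constant $c$ in \eqref{recursion}. For large $k$ the bound is then at most $\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $X=xP$, with site $0$ the first site of $x$. Choose a decomposition of $\wh X$ along $X$ uniformly among those of least cost, and let $f$ be its cost function. Its law is rotation invariant. By Lemmas \ref{induction} and \ref{maximal}(a) and by \eqref{rep}, except with probability $e^{-ck}$ we have $f^*(0)<\sqrt\delta$ and $0\notin\Rep$. Assume this event.

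Fix an optimal alignment of $\wh xP$ with $\wh X$. Call a site $i$ of $P$ a pin if $f(i)=0$ and the letter of $\wh X$ that it owns is aligned with site $i$ of $\wh xP$. Let $J$ be the maximal arc that contains the sites of $x$ and has no pins. Replacing $\wh x$ by $x$ cannot improve the optimum, so the alignment costs at most $f(J)$ on the segment belonging to $J$.

Go from a site of $P\cap J$ with $f(i)=0$ to its letter in $\wh X$, and then to the aligned site of $\wh xP$, if there is one and it lies in $P$. This partial map preserves letters and cyclic order, and has no fixed point. It is undefined on at most $2n+2f(J)$ sites of $J$. If $|J|\ge\max\{k,10^4n\}$, then $J$ would be repetitive, contrary to $0\notin\Rep$. So $|J|<\max\{k,10^4n\}$, and in particular $J\ne\Z_N$.

The restrictions of $xP$ and $\wh xP$ to $J$ are within edit distance $2f(J)$. Removing their common prefix and suffix does not change this distance. Hence
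$$d_e(x,\wh x)\le2f(J)\le2\cdot10^4kn\sqrt\delta .$$
On the exceptional event we use $d_e(x,\wh x)\le2n$. Altogether, $\E\,d_e(x,\wh x)\le e^{-ck}n$.

Take $k$ to be a large constant multiple of $W$, so that $e^{-ck}\le\ep$. The degree we used is $3T+4$, which is at most $(W\Lambda(CW))^C$ by the definitions of $T$ and $\delta_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Take $n=W\ge10$ and a tree of depth one with $d\le\Lambda(W)/2$ leaves. Let $x,x'$ attain the maximum defining $\Lambda(W)$. The two laws of the leaves are within total variation distance $1/2$. So the probabilities that an estimator fails to return $x$ given $x$, and fails to return $x'$ given $x'$, sum to at least $1/2$. Its expected edit distance from a uniform root is therefore at least $2^{-W-1}>We^{-W}\ge\ep n$.
\end{proof}

\section{An Application to the Deletion Channel}

\begin{proof}[Proof of Corollary \ref{cor}]
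The first bound follows from Theorem \ref{main} and Lemma \ref{worst}. For the second we use \cite[Theorem 43]{bvw}. It states that, for an absolute constant $c$, every string of length $W>1$ can be reconstructed with probability at least $2/3$ from $\exp(p^{-7/3}(\log_2W)^c)$ traces of the deletion channel. So $\Lambda(W)$ is at most three times this number. Substitute into Theorem \ref{main}.
\end{proof}

Any further progress on the worst-case problem transfers in the same way. For the deletion channel with fixed $p\in(0,1)$, the preprint \cite{oai1} gives $\exp(O((\log W)^3(\log\log W)^6))$ traces. Given that result, $d(\ep)\le\exp((\log\log(1/\ep))^{3+o(1)})$ as $\ep\to0$. The preprint \cite{oai2} shows that $W^{\Omega(\log\log W)}$ traces are necessary. Given that result, $d(\ep)$ is not bounded by any power of $\log(1/\ep)$.

\end{document}
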